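# A tight quasi-polynomial bound on the permissiveness function of linear timed automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permissiveness of a configuration of a timed automaton measures how much imprecision in the delays a controller can tolerate while still reaching a target. Clement, Jéron, Markey and Mentré showed that, for linear automata (a single path of $d$ transitions), it is a piecewise-affine function computable in doubly-exponential time. They asked whether its number of cells can grow exponentially.

We show that the worst-case number of cells is $d^{\Theta(\log d)}$, up to a factor quadratic in the number of clocks. For the lower bound, we construct automata with $d+1$ clocks and polynomially bounded constants; it also applies to piecewise-affine descriptions of maximally-permissive strategies. The upper bound holds for all linear timed automata, and comes with a quasi-polynomial-time algorithm.

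## 1 Introduction

Timed automata [AD94] describe real-time systems by means of clocks that can be reset and compared with constants. A witness for reachability in such a model is a sequence of exact delays. No device can reproduce exact delays, so a witness is only useful if it leaves some room for error.

This room has been formalized in several ways. One may enlarge the guards and look for new behaviours [Pur00], or let an opponent perturb the delays chosen by a controller [SBMR13, BMS15]. With *permissive strategies* [BFM15], the controller proposes an interval of delays at each step, and the opponent picks one of them.

Clement, Jéron, Markey and Mentré [CJMM20] evaluate such a strategy by the length of its shortest interval. They compute the optimal value as an explicit piecewise-affine function of the initial clock valuation. Their central case is that of *linear* automata, for which their algorithm takes time $O((n+1)^{8^d})$ with $n$ clocks and $d$ locations. Their examples have only a few cells, and the first problem in their conclusion is to find examples where the number of cells grows exponentially. We know of no earlier superpolynomial lower bound, or subexponential upper bound, on this number.

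In this paper, we settle the question for linear automata with $d$ transitions.

- There are such automata, with $d+1$ clocks and constants polynomial in $d$, whose permissiveness function has $d^{\Omega(\log d)}$ cells. Hence no algorithm can list the cells in polynomial time, even when constants are written in unary.
- With $n$ clocks, there are never more than $(n+1)^2\,d^{O(\log d)}$ cells, and they can be computed in quasi-polynomial time. Hence exponential examples do not exist.

Both results rely on a description of permissiveness by walks in a graph whose weights depend on a parameter. This graph may have negative cycles, and the relevant walks may be exponentially long. For the lower bound, we use long walks to simulate hard instances of the parametric shortest-path problem. For the upper bound, we show that the negative cycles are organized in a forest, which changes only polynomially often as the parameter varies.

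Section 2 contains the definitions and the description by walks. Section 3 proves the upper bound, and Section 4 the lower bound. Proofs of auxiliary statements are in the appendices.

## 2 Definitions

### 2.1 Piecewise-affine functions

A function $f\colon\mathbb R_{\ge0}^n\to\mathbb R\cup\{\pm\infty\}$ is *piecewise affine* if its domain can be partitioned into finitely many convex polyhedra, on each of which $f$ is affine or constantly $\pm\infty$. Polyhedra may be defined with strict inequalities. The *number of cells* of $f$ is the least size of such a partition. For a continuous function of one variable, the *pieces* are the maximal intervals on which it is affine, together with the corresponding affine functions.

### 2.2 Linear timed automata and permissiveness

A *linear timed automaton* $\mathcal A$ has $n$ clocks and locations $\ell_d,\dots,\ell_0$, where $\ell_0$ is the target. Transition $j$ leads from $\ell_j$ to $\ell_{j-1}$, so transitions are numbered backwards. It has a set of clocks to be reset, and a guard, which is a conjunction of constraints $x\sim c$ with $c\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. The automaton is *closed* if no constraint is strict. We omit invariants, since along a single path they can be moved into the guards of the adjacent transitions. We assume $d\ge2$, and write $|\mathcal A|$ for the size of $\mathcal A$ with constants in binary.

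In a configuration $(\ell_j,v)$ with $j\ge1$, the player proposes a nonempty closed interval of delays, all of which must enable transition $j$. The opponent selects a delay in that interval, and the transition is taken.

**Definition 1** ([CJMM20]). The *permissiveness* $\mathrm{Perm}(v)$ is the supremum of all $p\ge0$ such that the player can force a visit to $\ell_0$ from $(\ell_d,v)$ using only intervals of length at least $p$. It is $-\infty$ if there is no such $p$.

The *winning zone* $Z$ is the set of valuations from which some run reaches $\ell_0$. It is a convex polyhedron with $O((n+1)^2)$ constraints, computable in polynomial time by the usual operations on zones. Outside $Z$, we have $\mathrm{Perm}=-\infty$.

### 2.3 Iterative computation of permissiveness

We associate with $\mathcal A$ a directed graph whose vertices $a$ stand for dates $t_a$. Vertex $j\le d$ stands for the date of transition $j$. Vertex $d+1$ stands for the initial date $t_{d+1}=0$. Each clock $x$ has a further vertex, numbered above $d+1$, with $t_x=-v(x)$. The vertices above $d$ are the *terminals*.

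When transition $j$ is taken, clock $x$ has value $t_j-t_a$. Here $a$ is the most recent earlier transition resetting $x$, or the terminal $x$ if there is none. In a closed automaton, the guards thus become inequalities $t_b-t_a\le c$. We add the inequalities $t_{j+1}-t_j\le0$ for $1\le j\le d$. For each pair $(a,b)$ that occurs, we keep the least constant $c_{ab}$, and create an arc $(a,b)$ of *weight* $c_{ab}-p$, where $p$ is a real parameter.

**Definition 2.** A *$k$-walk* is a walk whose inner vertices are at most $k$, and in which any two occurrences of the same vertex $z\le k$ are separated by a vertex larger than $z$. We write $F^k(a,b)$ for the least weight of a $k$-walk from $a$ to $b$, or $+\infty$ if there is none. A $k$-walk attaining this value is *optimal*.

The trivial walk, with no arcs, is allowed. Any factor of a $k$-walk is a $k$-walk. Vertex $k$ occurs at most once in a $k$-walk, so for $a,b\ne k$:

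$$
\begin{gathered}
F^k(a,b)=\min\{F^{k-1}(a,b),\ F^{k-1}(a,k)+F^{k-1}(k,b)\},\\
F^k(a,k)=F^{k-1}(a,k),\qquad F^k(k,b)=F^{k-1}(k,b),\qquad F^k(k,k)=0 .
\end{gathered}\tag{1}
$$

A $k$-walk has at most $2^k$ arcs. A walk with $L$ arcs has weight $c-Lp$ for some integer $c$. Hence each finite $F^k(a,b)$ is a concave piecewise-affine function of $p$, with rational breakpoints.

**Proposition 3.** *Let $\mathcal A$ be closed, $p\ge0$ and $0\le k\le d$. Fix the dates $t_a$ for all $a>k$. Using intervals of length at least $p$ for $t_k,\dots,t_1$, the player can enforce all inequalities $t_b-t_a\le c_{ab}$ if, and only if,*

$$
t_b-t_a\le p+F^k(a,b)\ \ \text{for all }a,b>k,\qquad 0\le p+F^{j-1}(j,j)\ \ \text{for all }1\le j\le k. \tag{2}
$$

For an automaton that is not closed, we use the graph obtained by making all constraints non-strict.

**Corollary 4.** *On $Z$, the function $\mathrm{Perm}$ is the minimum of the following affine functions of $v$ (and is $+\infty$ if there are none):*

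- *$(c+t_a-t_b)/(L-1)$, for each piece $c-Lp$ of $F^d(a,b)$ with $L\ge2$ and $a,b$ terminals;*
- *$c/(L-1)$, for each piece $c-Lp$ of $F^{j-1}(j,j)$ with $L\ge2$ and $j\le d$.*

*Example 5.* Consider the automaton worked out in Appendix C of [CJMM20]. Transition 2 has guard $y\le1$ and resets $y$. Transition 1 has guard $1\le x\le2\wedge y\le1$. The four affine expressions found there come from the following 2-walks:

| walk | weight | bound on $p$ |
|---|---|---|
| $y,2,3$ | $1-2p$ | $1-v(y)$ |
| $x,1,2,3$ | $2-3p$ | $1-v(x)/2$ |
| $y,2,1,x$ | $1-3p$ | $(1+v(x)-v(y))/2$ |
| $x,1,2,1,x$ | $2-4p$ | $2/3$ |

The last walk contains the cycle $1,2,1$, of weight $1-2p$. This cycle is negative at $p=2/3$, although permissiveness $2/3$ can be achieved.

*Remark 6.* For fixed $p$, the game is essentially the perturbation game of [SBMR13]. Its winning sets along a path were described by means of constraint graphs in [BMRS19], and we regard Proposition 3 as a reformulation of that type of analysis. In particular, whether $\mathrm{Perm}(v)\ge p$ for given rational $v$ and $p$ can be decided in polynomial time. Our concern is the size of the whole function.

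Recurrence (1) is a variant of the Floyd–Warshall recurrence, whose values are known to grow exponentially in the presence of negative cycles [Hou10]. Exponentially long walks also arise in temporal networks with uncertainty, as Hunsberger's *magic loops* [Hun13].

*Remark 7.* For ordinary shortest paths with affine weights on $N$ vertices, the worst-case number of pieces is $N^{\Theta(\log N)}$. The upper bound is due to Gusfield [Gus80], and the lower bound to Carstensen [Car83]; see also [MS01, GR19]. Gusfield's argument cuts paths in the middle, losing a polynomial factor each time. It does not apply directly here: our walks may have exponential length, and a factor of an optimal $k$-walk need not be optimal. We keep the halving idea, but apply it to a different measure of size.

## 3 Computing permissiveness in quasi-polynomial time

**Theorem 8.** *The permissiveness function of a linear timed automaton $\mathcal A$ with $d$ transitions and $n$ clocks has at most $(n+1)^2\,d^{O(\log d)}$ cells. It can be computed in time $|\mathcal A|^{O(1)}\,d^{O(\log d)}$.*

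The theorem follows from a statement about graphs.

**Proposition 9.** *Consider a loopless directed graph on $\{1,\dots,N\}$, with $N\ge2$, whose arc weights have the form $c-p$ with $c\in\mathbb Z$. For all $K$, $a$ and $b$, the function $F^K(a,b)$ has $N^{O(\log N)}$ pieces.*

We fix such a graph and $K$, and only consider indices $k\le K$.

### 3.1 Structure of optimal walks

In this subsection, $p$ is a fixed irrational number. Thus nontrivial walks have nonzero weight, and two affine functions with integer coefficients that agree at $p$ are equal.

**Lemma 10.** *Suppose that a $k$-walk from $a$ to $b$ and a $k$-walk from $a'$ to $b'$ share a vertex at most $k$. Then there are $k$-walks from $a$ to $b'$ and from $a'$ to $b$ with the same total weight.*

For $z\le K$, the sequence $(F^k(z,z))_{k\ge z}$ starts at $0$ and is nonincreasing. The *parent* of $z$ is the least $k$ with $z<k\le K$ and $F^k(z,z)<0$, if there is one. This defines a forest on $\{1,\dots,K\}$. It plays a role similar to that of elimination trees in sparse Gaussian elimination [EL05].

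We write $H_z$ for the set consisting of $z$ and its descendants. A vertex $r\le k$ is a *$k$-root* if it has no parent at most $k$, that is, if $F^k(r,r)=0$. The sets $H_r$, for $k$-roots $r$, partition $\{1,\dots,k\}$. Applying Lemma 10 to walks from $a$ to $r$ and from $r$ to $b$ gives

$$F^k(a,b)\le F^k(a,r)+F^k(r,b)\qquad\text{for every $k$-root } r. \tag{3}$$

**Lemma 11.** *Let $W$ be an optimal $k$-walk.*

1. *If $W$ contains a vertex $z\le k$, it contains all ancestors of $z$ that are at most $k$.*
2. *Each $k$-root occurs at most once in $W$, and cutting $W$ at $k$-roots yields optimal $k$-walks.*
3. *If one end of $W$ is a $k$-root $r$ and the other belongs to $H_r$, then $W$ stays in $H_r$.*
4. *If $W$ is nontrivial and its inner vertices are at most $j\le k$, then $W$ is an optimal $j$-walk.*

The next lemma allows us to renumber the vertices.

**Lemma 12.** *Let $k<K$, and suppose that $k+1$ is not the parent of $k$. Exchanging these two vertices in the ordering changes neither the forest nor the matrix $F^K$.*

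### 3.2 Counting optimal walks

We now let $p$ vary. By concavity, each set $\{p\mid F^k(z,z)\ge0\}$ is an interval. Hence $O(N^2)$ rational points cut $\mathbb R$ into open intervals on each of which the forest is constant. We fix one such interval $I$.

We may assume that $|H_1|\le\dots\le|H_K|$. Indeed, if $|H_k|>|H_{k+1}|$, then $k+1$ is not the parent of $k$, so we can sort the vertices using Lemma 12. This preserves $F^K$ at the irrational points of $I$, and therefore on all of $I$.

The *size* of a $k$-walk is the cardinality of $\bigcup_z H_z$, where $z$ ranges over its inner vertices. It is at most $N$, however long the walk is. For real $m>0$, let $\mathcal L_m$ be the set of tuples $(k,a,b,\varphi)$ such that $\varphi$ is the weight function of a $k$-walk from $a$ to $b$ that has size at most $m$ and is optimal at some irrational point of $I$. We call this walk a *witness*.

A vertex $z\le K$ is *light* if $|H_z|\le m/2$, and *heavy* otherwise. Every light vertex is smaller than every heavy vertex. Let $\mathcal L'_m\subseteq\mathcal L_m$ consist of the tuples that have a witness with no heavy inner vertex.

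The *span* of a tuple is the set of $p\in I$ at which $\varphi=F^k(a,b)$. By concavity, it is an interval. The endpoints of $q$ spans cut $I$, at rational points, into at most $2q+1$ open intervals $J$. Each of these spans either contains $J$ or is disjoint from it. For each $(k,a,b)$, at most one tuple has a span containing $J$.

**Lemma 13.** $|\mathcal L'_m|\le N^{O(1)}\,(|\mathcal L_{m/2}|+1)$.

*Proof.* Cut $I$ using the spans of $\mathcal L_{m/2}$, and fix a resulting interval $J$. Let $\Lambda$ consist of the weights of the arcs, and of the functions $\varphi$ of those tuples in $\mathcal L_{m/2}$ whose span contains $J$. Then $|\Lambda|=O(N^3)$.

Let $W$ be a $k$-walk from $a$ to $b$ of size at most $m$, with no heavy inner vertex, that is optimal at an irrational $p\in J$. It suffices to show that its weight function is a sum of at most eight members of $\Lambda$. This is clear if $W$ has no inner vertex. Otherwise, by Lemma 11(4), we may take $k$ to be its largest inner vertex. All vertices up to $k$ are then light.

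Let $r_1,\dots,r_t$ be the inner vertices of $W$ that are $k$-roots, in order of occurrence. Put $r_0=a$ and $r_{t+1}=b$, and let $W_i$ be the factor from $r_i$ to $r_{i+1}$. Let $S$ be the union of the sets $H_z$ over the inner vertices $z$ of $W$. Put $S_i=S\cap H_{r_i}$ if $r_i$ is a $k$-root, and $S_i=\varnothing$ otherwise.

By Lemma 11(2), the sets $S_i$ are pairwise disjoint and each $W_i$ is optimal. By Lemma 11(1), the $k$-root above an inner vertex $z$ of $W_i$ lies on $W_i$, so it is $r_i$ or $r_{i+1}$. Hence $H_z\subseteq S_i\cup S_{i+1}$.

Since $|S|\le m$, there is an index $j$ such that

$$\sum_{i<j}|S_i|\le m/2\qquad\text{and}\qquad\sum_{i>j}|S_i|\le m/2 .$$

Cut $W$ into the prefix ending at $r_{j-1}$, the factors $W_{j-1}$ and $W_j$, and the suffix starting at $r_{j+1}$, omitting the parts that do not exist. The prefix and the suffix are optimal and have size at most $m/2$. Their weight functions are thus in $\Lambda$.

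It remains to write the weight function of a factor $W_i$ as a sum of at most three members of $\Lambda$. If at most one end of $W_i$ is a $k$-root, its inner vertices lie in the subtree of a single light vertex. Its size is then at most $m/2$, and we are done.

Otherwise, $W_i$ goes from a $k$-root $r$ to a different $k$-root $s$, within $H_r\cup H_s$. It therefore contains an arc $(u,u')$ with $u\in H_r$ and $u'\in H_s$. Take optimal $k$-walks from $r$ to $u$ and from $u'$ to $s$. By Lemma 11(3), they stay in $H_r$ and $H_s$ respectively, so both have size at most $m/2$. Since these sets are disjoint, joining the two walks by $(u,u')$ gives a $k$-walk. Its weight is at most that of $W_i$, hence equal to it. As $p$ is irrational, the two weight functions coincide. ∎

**Lemma 14.** $|\mathcal L_m|\le N^{O(1)}\,(|\mathcal L'_m|+1)$.

*Proof.* Cut $I$ using the spans of $\mathcal L'_m$, and fix a resulting interval $J$. Let $r$ be a heavy vertex with $|H_r|\le m$. We say that an $r$-walk is *good for $r$* if:

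- one of its ends is $r$;
- it has size at most $m$, and all its heavy inner vertices are in $H_r$;
- it is optimal at some irrational point of $J$.

We claim that two walks from $a$ to $b$ that are good for $r$ have the same weight function. The proof is by induction on $r$.

If one of the two walks has no heavy inner vertex, it witnesses a tuple of $\mathcal L'_m$ whose span meets $J$. Then $F^r(a,b)$ is affine on $J$, and the claim follows.

Otherwise, both walks have a heavy inner vertex. It differs from $r$, since $r$ occurs only once in an $r$-walk. Thus $r$ has a heavy child $s$, which is unique because $|H_r|\le m$. All heavy inner vertices of the two walks lie in $H_s$, so all their inner vertices are at most $s$. By Lemma 11(4) and (1), they are optimal $s$-walks containing $s$. By Lemma 11(2), each of them splits into a walk from $a$ to $s$ and a walk from $s$ to $b$, both good for $s$. The induction hypothesis proves the claim.

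Now let $W$ be a witness for $(k,a,b,\varphi)\in\mathcal L_m$ that is optimal at an irrational point of $J$ and has a heavy inner vertex. Let $r$ be its largest inner vertex. Then $r$ is heavy and $|H_r|\le m$. The subtrees of two heavy inner vertices cannot be disjoint, as $W$ has size at most $m$. Hence all heavy inner vertices are in $H_r$. By Lemma 11(4) and (2), $W$ splits at $r$ into two walks that are good for $r$.

Thus $\varphi$ is determined by $J$, $a$, $r$ and $b$. Each $J$ therefore accounts for $O(N^4)$ tuples outside $\mathcal L'_m$. ∎

Lemmas 13 and 14 give $|\mathcal L_m|+1\le N^{C}(|\mathcal L_{m/2}|+1)$ for an absolute constant $C$. For $m<1$, witnesses have no inner vertices, so $|\mathcal L_m|=O(N^3)$. Hence $|\mathcal L_N|=N^{O(\log N)}$. Every piece of $F^K(a,b)$ on $I$ is represented in $\mathcal L_N$. Summing over the $O(N^2)$ intervals $I$ proves Proposition 9.

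### 3.3 Computing the permissiveness function

In the graph of $\mathcal A$, the function $F^k(a,b)$ only depends on the subgraph induced by $\{1,\dots,k,a,b\}$. For $k\le d$, it therefore has $d^{O(\log d)}$ pieces, by Proposition 9. Their coefficients have $O(|\mathcal A|)$ bits, because walks have at most $2^d$ arcs.

We evaluate (1) in the original ordering, representing each function by its sorted list of pieces. This takes polynomially many sums and minima, each computable in time polynomial in the sizes of the lists.

Corollary 4 then expresses $\mathrm{Perm}$ on $Z$ as a minimum of $(n+1)^2\,d^{O(\log d)}$ affine functions. The points of $Z$ at which a given function is the first to attain the minimum form a convex polyhedron. The complement of $Z$ is partitioned according to the first constraint of $Z$ that fails. This proves Theorem 8.

## 4 A matching lower bound

**Theorem 15.** *For every sufficiently large $d$, there is a closed linear timed automaton with $d$ transitions, $d+1$ clocks and constants at most $d^{O(1)}$, whose permissiveness function has $d^{\Omega(\log d)}$ cells.*

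*Moreover, if a strategy in this automaton achieves $\mathrm{Perm}(v)$ from every $v\in Z$, then any piecewise-affine description of the upper end of its first interval has $d^{\Omega(\log d)}$ cells.*

We use the following result of Carstensen [Car83] and Mulmuley and Shah [MS01], in the form proved in [GR19, Theorem 1].

**Theorem 16.** *For every sufficiently large $\nu$, there is a directed acyclic graph $D$ on $\nu$ vertices, with a source and a sink, that has the following properties. Its edges have weights $\alpha_e\lambda+\beta_e$, with rational coefficients of $O(\log^3\nu)$ bits. The least weight $\Phi(\lambda)$ of a path from the source to the sink has $\nu^{\Omega(\log\nu)}$ pieces.*

In the graph of an automaton, all arcs have slope $-1$, so simple paths can only produce $O(d)$ pieces. We obtain the large slopes required by Theorem 16 from nested negative cycles. The underlying doubling phenomenon is the one observed in [Hou10, Hun13]. We need it to produce prescribed weights, while satisfying the second condition in (2) and keeping all constants small.

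### 4.1 Changing the parameter

We first normalize $D$. We delete the vertices that lie on no path from the source to the sink. We then multiply all weights by the product of the denominators. Finally, we number the vertices in topological order, and add the same large multiple of $(j-i)\lambda$ to each edge $(i,j)$; this adds a linear function to $\Phi$. The coefficients are now integers with $\nu^{O(1)}$ bits, every $\alpha_e$ is positive, and the number $q$ of pieces of $\Phi$ is unchanged.

Put

$$A=\max_e\alpha_e,\qquad B=1+\sum_e|\beta_e|,\qquad Q=8AB .$$

All breakpoints of $\Phi$ lie in $(-B,B)$. We let $p$ range over the interval $P$ defined by

$$p=4+\varepsilon,\qquad \varepsilon=\frac1{Q+\lambda},\qquad |\lambda|\le B .$$

An arc may then have any weight of the form $c-\varepsilon$ with $c\in\mathbb Z$.

Let $b_e=\alpha_eQ-\beta_e$, so that $7\le b_e\le 2AQ$. Throughout $P$, we have

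$$\alpha_e-b_e\varepsilon=\varepsilon\,(\alpha_e\lambda+\beta_e)\in[-\tfrac12,\tfrac12]. \tag{4}$$

Since $|\varepsilon-1/Q|\le 2B/Q^2$, we also have

$$|L\varepsilon-L/Q|\le\tfrac12\qquad\text{for all }0\le L\le 2AQ. \tag{5}$$

### 4.2 Simulating the edges

Fix an edge $e=(u,u')$ of $D$. Choose integers $0=L_0<L_1<\dots<L_h=b_e-2$ such that

$$L_i-2L_{i-1}\in\{2,3,4,5\}.$$

They are obtained backwards, by replacing $L$ with $\lfloor(L-2)/2\rfloor$ while $L\ge6$, and with $0$ once $2\le L\le5$. We have $h\le\log_2 b_e$.

Let $C_i$ be an integer nearest to $L_i/Q-2i$, and put $f_i=C_i-L_i\varepsilon$. Then $f_0=0$. By (5), throughout $P$,

$$|f_i+2i|\le1,\qquad\text{and hence}\qquad -4\le f_i-f_{i-1}\le0 . \tag{6}$$

We replace $e$ with a gadget made of a new vertex $z_e$ and the following arcs.

- For each $1\le i\le h$, there is a directed cycle through $z_e$ on otherwise new vertices, called *petal $i$*. It has $L_i-2L_{i-1}$ arcs. One of them has weight $C_i-2C_{i-1}-\varepsilon$, and the others have weight $-\varepsilon$. Its total weight is $f_i-2f_{i-1}$.
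- There is an arc $(u,z_e)$ of weight $\alpha_e-C_h-\varepsilon$, and an arc $(z_e,u')$ of weight $-\varepsilon$.

By (4) and (6), all these weights have absolute value $O(h)$ on $P$.

Call the resulting graph $\widehat G$. We number the vertices of the gadgets first. Within a gadget, $z_e$ comes first, followed by the vertices of petals $1,\dots,h$ in this order. The vertices of $D$ other than the source come next, ending with the sink, whose number we call $d$. The source is a terminal, denoted by $x$.

We have $d=\nu^{O(1)}$. By adding isolated vertices at the beginning of the ordering, we obtain every sufficiently large $d$, with $\nu=d^{\Omega(1)}$. We write $\widehat F^k$ for the functions of Definition 2 in $\widehat G$.

**Lemma 17.** *There is an integer $R=d^{O(1)}$, bounding the absolute values of the constants of $\widehat G$, such that for all $p\in P$:*

1. $\widehat F^{d-1}(x,d)=\varepsilon\,\Phi(\lambda)$;
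2. $\widehat F^{j-1}(j,j)\ge-4$ *for all $j\le d$;*
3. *every $k$-walk, for $k\le d$, has weight at least $-R$.*

*Proof.* Since $D$ is acyclic, a nontrivial closed walk stays within the petals of one gadget. Consider the closed walks at $z_e$ that use only petals $1,\dots,i$, and in which repeated vertices are separated by larger ones. We claim that their least weight is $f_i$.

This holds for $i=0$. For $i\ge1$, such a walk traverses petal $i$ at most once, because that petal contains the largest available vertex. If it does, the parts before and after the petal can be any two walks of the same kind on petals $1,\dots,i-1$. By induction and (6), the least weight is

$$\min\{f_{i-1},\ f_{i-1}+(f_i-2f_{i-1})+f_{i-1}\}=f_i .$$

The least weight for crossing the gadget is therefore

$$(\alpha_e-C_h-\varepsilon)+f_h-\varepsilon=\alpha_e-b_e\varepsilon .$$

A walk from $x$ to $d$ follows a path of $D$, and the gadgets along this path are disjoint. Together with (4), this proves the first statement.

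A nontrivial $(j-1)$-walk from $j$ to $j$ exists only if $j$ is the largest vertex of some petal $i$. It then consists of that petal and one closed walk on the earlier petals. Its weight is at least $(f_i-2f_{i-1})+f_{i-1}\ge-4$. This proves the second statement.

Finally, take any $k$-walk. For each $z_e$ on it, delete the factor between the first and the last occurrence of $z_e$. This factor has weight at least $f_h\ge-2h-1$. The remaining walk uses each arc at most twice. There are $O(d)$ arcs, each with weight of absolute value $O(d)$, so some $R=O(d^2)$ is suitable. ∎

### 4.3 Building the automaton

Put $T=dR+d+5$. Let $\rho(j)=j$ for $j\le d$, and $\rho(a)=d+1$ for terminals $a$. The automaton has clocks $x,x_1,\dots,x_d$, and transition $j$ resets $x_j$. Each arc $(a,b)$ of $\widehat G$, of weight $\hat c-p$, yields one constraint, with constant

$$c=\hat c+(\rho(a)-\rho(b))\,T .$$

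- If $\rho(a)>\rho(b)$, transition $b$ tests $x_a\le c$ (or $x\le c$, when $a$ is the terminal $x$).
- If $\rho(a)<\rho(b)$, transition $a$ tests $x_b\ge-c$.

In both cases, the test means $t_b-t_a\le c$. The constants in the guards are natural numbers of magnitude $d^{O(1)}$.

In the graph of this automaton, subtract $(\rho(a)-\rho(b))T$ from the weight of each arc $(a,b)$. This changes the weight of a walk by an amount that depends only on its ends, and is zero for closed walks. The result is $\widehat G$ with some *extra* arcs $(j,j+1)$ of weight $T-p$, which come from the order of the transitions.

For $p\in P$ and $k\le d$, a $k$-walk using an extra arc has weight at least $T-5-kR$. This is clear for $k=0$. For $k\geq 1$, a $k$-walk is either a $(k-1)$-walk or the concatenation of two. In the latter case, one part uses an extra arc, and weighs at least $T-5-(k-1)R$ by induction. The other weighs at least $-R$, by induction or by Lemma 17(3).

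Such walks thus have weight at least $d$, whereas $|\varepsilon\Phi(\lambda)|\le d/2$ by (4). So the extra arcs do not affect the first two statements of Lemma 17. Returning to the graph of the automaton, define $\Psi=F^{d-1}(x,d)$. For $p\in P$, we obtain

$$\Psi(p)=T+\varepsilon\,\Phi(1/\varepsilon-Q)>0,\qquad p+F^{j-1}(j,j)\ge0\quad\text{for all } j\le d. \tag{7}$$

*Proof of Theorem 15.* The terminal $x$ has only outgoing arcs. The only arc incident with $d+1$ is $(d,d+1)$, of weight $-p$. The other terminals are isolated. For $k=d$, the first condition in (2) therefore reduces to

$$v(x)\le p+F^d(x,d+1)=\Psi(p).$$

The function $\Psi$ is strictly decreasing on $\mathbb R$, being a minimum of weights of nontrivial walks. By Proposition 3 and (7),

$$\mathrm{Perm}(v)=\Psi^{-1}(v(x))\qquad\text{whenever } v(x)\in\Psi(P).$$

A piece $\alpha\lambda+\beta$ of $\Phi$ gives the piece $T+\alpha-(\alpha Q-\beta)\varepsilon$ of $\Psi$. Distinct pairs $(\alpha,\beta)$ give distinct affine functions, so $\Psi$ has $q$ pieces on $P$. Hence $\mathrm{Perm}$ has $q$ pieces on the segment where $v(x)\in\Psi(P)$ and all other clocks are zero. A convex cell meets this segment in an interval, on which $\mathrm{Perm}$ must be affine. So there are at least $q=d^{\Omega(\log d)}$ cells.

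Now let $v$ be on this segment, and put $p=\mathrm{Perm}(v)$. Consider a strategy achieving $p$ from $v$. By Proposition 3 with $k=d-1$, each delay $t_d$ in its first interval satisfies $t_d+v(x)\le p+\Psi(p)$, that is, $t_d\le p$. This interval has length at least $p$, so it is exactly $[0,p]$. Its upper end thus coincides with $\mathrm{Perm}$ on the segment, and the same bound applies. ∎

## 5 Conclusions and perspectives

For linear timed automata, the doubly-exponential bound of [CJMM20] can be lowered to $|\mathcal A|^{O(1)}d^{O(\log d)}$. For algorithms that list the cells, the exponent $\log d$ is optimal up to a constant factor.

The upper bound does not extend to acyclic automata with branching. Take $k$ successive choices, the $i$-th between guards $y=0$ and $y=2^i$, all resetting $y$, followed by the guard $x=2^{k+1}\wedge y=0$. The winning valuations on the line $y=0$ are then $2^k$ isolated points.

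Our lower bound uses a number of clocks that grows with $d$. We do not know whether the number of cells of linear automata is polynomial for every fixed number of clocks. We have also made no attempt to match the constants in the two exponents.

## References

- **[AD94]** R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126(2), 1994.
- **[BFM15]** P. Bouyer, E. Fang and N. Markey. Permissive strategies in timed automata and games. *AVoCS 2015*, Electronic Communications of the EASST 72.
- **[BMRS19]** D. Busatto-Gaston, B. Monmege, P.-A. Reynier and O. Sankur. Robust controller synthesis in timed Büchi automata: a symbolic approach. *CAV 2019*.
- **[BMS15]** P. Bouyer, N. Markey and O. Sankur. Robust reachability in timed automata and games: a game-based approach. *Theoretical Computer Science* 563, 2015.
- **[Car83]** P. J. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming.* PhD thesis, University of Michigan, 1983.
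- **[CJMM20]** E. Clement, T. Jéron, N. Markey and D. Mentré. Computing maximally-permissive strategies in acyclic timed automata. *FORMATS 2020*. Long version: arXiv:2007.01815.
- **[EL05]** S. C. Eisenstat and J. W. H. Liu. The theory of elimination trees for sparse unsymmetric matrices. *SIAM Journal on Matrix Analysis and Applications* 26(3), 2005.
- **[GR19]** K. Gajjar and J. Radhakrishnan. Parametric shortest paths in planar graphs. *FOCS 2019*. arXiv:1811.05115.
- **[Gus80]** D. Gusfield. *Sensitivity analysis for combinatorial optimization.* PhD thesis, University of California, Berkeley, 1980.
- **[Hou10]** S. Hougardy. The Floyd–Warshall algorithm on graphs with negative cycles. *Information Processing Letters* 110, 2010.
- **[Hun13]** L. Hunsberger. Magic loops in simple temporal networks with uncertainty. *ICAART 2013*.
- **[MS01]** K. Mulmuley and P. Shah. A lower bound for the shortest path problem. *Journal of Computer and System Sciences* 63(2), 2001.
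- **[Pur00]** A. Puri. Dynamical properties of timed automata. *Discrete Event Dynamic Systems* 10, 2000.
- **[SBMR13]** O. Sankur, P. Bouyer, N. Markey and P.-A. Reynier. Robust controller synthesis in timed automata. *CONCUR 2013*.

## A Proofs of Section 2

**Proof of Proposition 3.** We use induction on $k$. For $k=0$, condition (2) restates the inequalities $t_b-t_a\le c_{ab}$.

Let $k\ge1$. By the induction hypothesis, the player wins after a choice of $t_k$ exactly when the following three conditions hold:

- $0\le p+F^{j-1}(j,j)$ for all $j\le k$ (the case $j=k$ comes from the pair $a=b=k$);
- $t_b-t_a\le p+F^{k-1}(a,b)$ for all $a,b>k$;
- $t_b-p-F^{k-1}(k,b)\le t_k\le t_a+p+F^{k-1}(a,k)$ for all $a,b>k$.

Only the last condition involves $t_k$. Its solutions contain an interval of length $p$ if, and only if,

$$t_b-t_a\le p+F^{k-1}(a,k)+F^{k-1}(k,b)\qquad\text{for all }a,b>k .$$

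By (1), this inequality and the first two conditions together are equivalent to (2). ∎

**Proof of Corollary 4.** Suppose first that $\mathcal A$ is closed, and apply Proposition 3 with $k=d$. A concave piecewise-affine function is the minimum of its pieces, so (2) can be checked piece by piece. The trivial walk only gives $p\ge0$. Every other walk involved has $L\ge2$ arcs, because the graph has no loops and no arcs between terminals. Solving each inequality for $p$ gives the stated bounds.

Now let $\mathcal A$ be arbitrary, and let $\overline{\mathcal A}$ be its closed version. Clearly the permissiveness in $\mathcal A$ is at most that in $\overline{\mathcal A}$. For the converse, let $v\in Z$, and let $t^*$ be the dates of a run of $\mathcal A$ from $v$ to the target. Take a winning strategy in $\overline{\mathcal A}$ with intervals of length at least $p$, and fix $0<\eta<1$.

In $\mathcal A$, the player maintains a simulated play $\bar t$ of this strategy. When it proposes an interval $U$ of dates for transition $j$, the player proposes $(1-\eta)U+\eta t^*_j$. The opponent's choice determines $\bar t_j\in U$. The actual dates are $(1-\eta)\bar t+\eta t^*$, and they satisfy all constraints, including the strict ones. All intervals have length at least $(1-\eta)p$. Letting $\eta$ tend to $0$ shows that the two permissiveness functions agree on $Z$. ∎

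## B Proofs of Section 3

**Proof of Lemma 10.** Let $z$ be the largest common vertex that is at most $k$. Write the two walks as $X_1zX_2$ and $Y_1zY_2$. The walks $X_1zY_2$ and $Y_1zX_2$ have the required ends and total weight, and their inner vertices are at most $k$.

Consider two occurrences of a vertex $u\le k$ in $X_1zY_2$. If both are in $X_1z$, or both in $zY_2$, they are separated by a larger vertex. Otherwise $u$ is a common vertex, so $u\le z$. If $u<z$, then $z$ separates them. If $u=z$, a larger vertex already separates the first occurrence from the end of $X_1z$. The argument for $Y_1zX_2$ is the same. ∎

**Proof of Lemma 11.**

(1) It suffices to treat the parent $r\le k$ of $z$. Suppose that $r$ does not occur in $W$. Let $X$ be the maximal factor of $W$, around an occurrence of $z$, whose vertices are all smaller than $r$. It is an $(r-1)$-walk, say from $a'$ to $b'$.

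By the definition of $r$ and recurrence (1), there are $(r-1)$-walks $Y_1$ from $z$ to $r$ and $Y_2$ from $r$ to $z$ with negative total weight. Applying Lemma 10 to $X$ and $Y_1$ gives $(r-1)$-walks from $a'$ to $r$ and from $z$ to $b'$. Applying it to the latter walk and $Y_2$ gives $(r-1)$-walks from $r$ to $b'$ and from $z$ to $z$. The last one has nonnegative weight, since $F^{r-1}(z,z)=0$. Hence the walks from $a'$ to $r$ and from $r$ to $b'$ concatenate into an $r$-walk $X'$ of smaller weight than $X$.

Replace $X$ with $X'$ in $W$. The vertices adjacent to $X$ in $W$, if any, are larger than $r$. They separate any occurrence of a vertex in $X'$ from its occurrences outside. Two occurrences on opposite sides of $X$ that were separated by a vertex of $X$ are now separated by $r$. The result is thus a $k$-walk, which contradicts the optimality of $W$.

(2) Suppose that $W$ goes from $a$ to $b$ and contains a $k$-root $r$. By (3), its weight is at most $F^k(a,r)+F^k(r,b)$. Hence both parts obtained by cutting at $r$ are optimal. If $r$ occurred twice, the factor between the two occurrences would have weight at least $F^k(r,r)=0$. This weight would be positive, as $p$ is irrational. The weight of $W$ would then exceed $F^k(a,r)+F^k(r,b)$.

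(3) If $W$ leaves $H_r$, it contains another $k$-root $s$, by the first statement. Cut $W$ at $s$. Both parts are optimal and contain a vertex of $H_r$, so both contain $r$. This contradicts the second statement.

(4) The walk $W$ is a $j$-walk. Its two ends cannot be the same vertex of $\{j+1,\dots,k\}$, since no larger vertex would separate them. Hence every $j$-walk with the same ends is a $k$-walk, and has weight at least that of $W$. ∎

**Proof of Lemma 12.** Call the two vertices $i$ and $j$, with $i$ first in the original ordering. The matrix $E=F^{k-1}$ and the earlier matrices are not affected by the exchange. Since $j$ is not the parent of $i$,

$$\gamma=E(i,j)+E(j,i)\ge0 .$$

This condition is symmetric, so neither vertex is the parent of the other in either ordering.

In a $(k+1)$-walk, the occurrences of $i$ and $j$ spell the empty word or one of $i$, $j$, $ij$, $ji$, $iji$. In the last case, the closed factor from $i$ to $i$ has weight at least $\gamma$. Deleting it leaves a $(k+1)$-walk of no larger weight. Thus $F^{k+1}$ is attained on walks with one of the first five patterns. The same holds after the exchange, and these walks are the same in both orderings. Hence $F^{k+1}$ is unchanged, and by (1) so are all later matrices.

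The only vertices whose parent could change are therefore the vertices $z<k$ with parent $i$ or $j$. Such a vertex is a $(k-1)$-root with $F^{k+1}(z,z)<0$. By (3), a closed walk at $z$ with pattern $ij$ has weight at least

$$E(z,i)+E(i,j)+E(j,z)\ge\gamma\ge0,$$

and likewise for the pattern $ji$. So at least one of

$$\gamma_i=E(z,i)+E(i,z),\qquad \gamma_j=E(z,j)+E(j,z)$$

is negative. By (3) again, $\gamma_i+\gamma_j\ge\gamma\ge0$, so exactly one of them is. The corresponding vertex is the parent of $z$ in both orderings. ∎
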